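# Quantifying the Number of Leakage Metrics Needed to Compare Deterministic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Srivatsa showed that, for deterministic programs with a bounded number of outputs, one leakage metric settles the asymptotic comparison of two programs at every positive Rényi order. We determine how many metrics are needed when the number of outputs grows. The secret is uniform, leakage is the Rényi entropy of the output, and a tolerance $D>1$ is fixed. No metric may contradict a comparison on which all Rényi orders agree, and a unanimous verdict of the metrics must hold at every order up to the factor $D$. For $k$-bit secrets, the least possible number of metrics is
$$(1+o(1))\sqrt{\frac{k}{2e\log_2 D}},$$
whereas $\Theta(k)$ are needed if only Rényi entropies of fixed orders may be used. For programs with at most $n$ outputs, we find the order of magnitude for every $n$, and the leading constant when $n$ is superpolynomial in $k$. The order of magnitude is unchanged if the metrics need only be monotone under post-processing. Moreover, no finite list of such metrics extends the Zhu–Srivatsa theorem to a number of outputs that tends to infinity, however slowly.

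## 1 Introduction

Quantitative information flow assigns a number to what a program reveals about its secret input [2]. Different entropies give different numbers, and they may rank two programs in opposite ways. Zhu and Srivatsa [1] removed this conflict for *finite order* programs, whose number of outputs stays bounded as the secret grows. Write $IL_\alpha$ for the order-$\alpha$ Rényi entropy of the output. They proved that whether the ratio $IL_\alpha(C_1)/IL_\alpha(C_2)$ tends to zero, stays bounded or tends to infinity does not depend on $\alpha>0$. Min-entropy alone therefore decides the comparison.

With more outputs, even the three usual entropies together can mislead. Let the secret $A$ be a uniform $10k$-bit integer.

**PROG E1**

    if A < 2^(6k) then O = 1 + floor(A / 2^(4k))
    else O = 0

**PROG E2**

    if A < 2^(3k) then O = 2 + A
    else if A < 2^(7k) then O = 1
    else O = 0

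| | $IL_0$ | $IL_{1/2}$ | $IL_1$ | $IL_\infty$ |
|---|---|---|---|---|
| E1 | $\sim 2k\ln2$ | $\Theta(2^{-k})$ | $\Theta(k2^{-4k})$ | $\Theta(2^{-4k})$ |
| E2 | $\sim 3k\ln2$ | $\Theta(2^{-3k/2})$ | $\Theta(k2^{-3k})$ | $\Theta(2^{-3k})$ |

Orders $0$, $1$ and $\infty$ all rate E1 as safer, yet at order $1/2$ it leaks exponentially more. One could add further orders, or design new metrics. In this paper we determine how long such a list must be. The lower bounds make no assumption of continuity, additivity or computability. The lists that attain them use new metrics, which are quadratically more economical than fixed Rényi orders.

The closest earlier work is [1]; see also [3]. Comparison under all priors reduces to refinement of partitions [4, 5], while we keep the uniform prior of [1]. Bounds between Rényi entropies of a single distribution appear in [6, 7]. Dominance at all Rényi orders is closely related to catalytic majorization [8]. In related settings, finitely many strict monotones [9], or continuous faithful monotones [10], are known not to give an *exact* characterization. We know of no earlier bound on the number of arbitrary monotones needed for an approximate Rényi comparison.

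Two classical ideas enter the proofs. The lower bounds embed the standard example of Dushnik and Miller [11]. The new metrics are envelopes in the style of Moreau [12, 13], and they save a square root for the same reason as Dudley's approximation of convex bodies [14].

**Outline.** Section 2 gives the model and the main theorem. Section 3 constructs conflicting programs and proves the lower bounds. Section 4 gives matching metrics. Section 5 evaluates the bounds for sample classes of programs, and Section 6 concludes.

## 2 Model Framework

A program $C$ is a map on $\{0,\dots,N-1\}$ with at most $n$ values, where $2\le n\le N$. Its input is uniform and $p$ denotes its output distribution. As in [1], its leakage of order $\alpha\in[0,\infty]$ is
$$IL_\alpha(C)=H_\alpha(p)=\frac1{1-\alpha}\ln\sum_i p_i^\alpha ,$$
with the usual limits at $0$, $1$ and $\infty$. This is continuous and nonincreasing in $\alpha$.

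**Definition 2.1.** A *metric* is any function $f$ from programs to $[-\infty,\infty]$. It may depend on $N$, $n$ and $D$.

- It is *admissible* if $f(g\circ C)\le f(C)$ for every post-processing map $g$.
- It is *conflict-free* if $f(C_1)\le f(C_2)$ whenever $IL_\alpha(C_1)\le IL_\alpha(C_2)$ for all $\alpha$.
- A family of metrics is *$D$-complete* if, whenever $f(C_1)\le f(C_2)$ for every member $f$, we have $IL_\alpha(C_1)\le D\cdot IL_\alpha(C_2)$ for all $\alpha\in[0,\infty]$.

Let $\dim(N,n,D)$ be the least size of a $D$-complete family of conflict-free metrics. Let $\dim^*(N,n,D)$ be the least size of a $D$-complete family of admissible metrics.

Merging outputs raises no Rényi entropy, so conflict-free metrics are admissible and $1\le\dim^*\le\dim$. Admissibility is just the data processing inequality, so lower bounds on $\dim^*$ also cover metrics such as guessing-entropy leakage.

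Throughout, put $K=\ln N$, $L=\ln n$, $\delta=\ln D$ and
$$X=\min\{L,K/e\},\qquad V=\ln(K/X)\ge1,\qquad M=XV=\max_{0<x\le L}x\ln\frac Kx .$$
Note that $L/e\le X\le M$.

**Theorem 2.2.** *Fix $D>1$.*

*(a) If $N\to\infty$ and $L/\ln K\to\infty$, then*
$$\dim(N,n,D)=(1+o(1))\sqrt{\frac{M}{2\ln D}} .$$

*(b) For all $2\le n\le N$, both $\dim$ and $\dim^*$ are $\Theta_D(\min\{L,\sqrt M\})$.*

*(c) Under the hypothesis of (a), every $D$-complete family of metrics of the form $IL_\alpha$ has $\Omega_D(M)$ members. For all $N$ and $n$, there is such a family with $O_D(K)$ members.*

For $n=N=2^k$ we have $M=(k\ln 2)/e$, which gives the figures in the abstract.

Under the hypothesis of (a),
$$X\to\infty,\qquad V\le\ln K=o(\sqrt M). \tag{1}$$
Indeed, $M$ is nondecreasing in $L$, and $L=R\ln K$ gives $M\sim R\ln^2K$ for each fixed $R$.

## 3 Conflicts that Few Metrics Cannot Detect

**Lemma 3.1.** *Let $P_1,\dots,P_d,Q_1,\dots,Q_d$ be programs. Suppose a family of fewer than $d$ metrics satisfies $f(P_i)\le f(Q_j)$ for all members $f$ and all $i\ne j$. Then for some $j$, every member has $f(P_j)\le f(Q_j)$.*

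*Proof.* Otherwise one member $f$ fails at two indices $i\neq j$. Then $f(P_i)>f(Q_i)\ge f(P_j)>f(Q_j)\ge f(P_i)$, which is impossible. ∎

We build the programs from tangents to one convex curve. The construction works for any $X\le L$ and $V\ge1$ with $K_0:=Xe^V\le K$. Except in Corollary 3.3, we use the values from Section 2, so that $K_0=K$. Fix $\varepsilon\in(0,1/4]$. Error terms $o(1)$ refer to $X\to\infty$ and are uniform in the points $v,v'$ below.

Put $h^+=(1-2\varepsilon)X$, $b=h^+/V$ and $J=[\varepsilon V,(1-\varepsilon)V]$. Let
$$\Psi(u)=b(u\ln u-u)+\text{const},\qquad \Psi(e^V)=-\varepsilon K_0 .$$
On $[1,e^V]$ this function is convex, with slope $b\ln u\in[0,h^+]$. For $v\in J$ and $0\le h\le h^+$, define
$$\lambda(h,v)=he^v-\Psi(e^v),\qquad \zeta_v=e^{-v}\Psi(e^v).$$
The bounds on the slope give
$$\varepsilon K_0+h\le\lambda(h,v)\le(1-\varepsilon)K_0,\qquad \zeta_v\le-\varepsilon X .$$
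For $\alpha>0$ and $v,v'\in J$, write $x=\alpha e^v$ and $z=v'-v$. Direct substitution gives
$$h-\alpha\lambda(h,v)=x\zeta_v+h(1-x), \tag{2}$$
$$bv'-\alpha\lambda(bv',v')=x\zeta_v+bv'(1-x)-xb(e^z-1-z). \tag{3}$$
The function $\omega(y)=e^{-y}-1+y$ satisfies
$$e^z-1-z\ge\omega(|z|),\qquad \omega(\rho y)\ge\rho\,\omega(y),\qquad \omega(y)\ge\min\{y,y^2\}/e \tag{4}$$
for $y\ge 0$ and $\rho\ge1$.

A *block of type $(m,w)$* consists of $m$ groups of $w$ inputs, each group having its own nonzero output. Our programs consist of disjoint blocks and output $0$ elsewhere. Let $Z_\alpha$ be the sum of $p_i^\alpha$ over the nonzero outputs.

In every program of this section, $Z_1=o(1)$ and each nonzero output has probability at most $e^{-\varepsilon K_0}$. Since $(1-Z_1)^\alpha\ge1-Z_1$, for $0<\alpha<1$ we get
$$\big(1-e^{-\varepsilon K_0(1-\alpha)}\big)Z_\alpha\le Z_\alpha-Z_1\le\sum_ip_i^\alpha-1\le Z_\alpha . \tag{5}$$
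In particular, $(1-\alpha)IL_\alpha\le Z_\alpha$.

For $v\in J$, let $P_v$ have a single block, of type $\big(\lfloor e^{bv}\rfloor,\lfloor Ne^{-\lambda(bv,v)}\rfloor\big)$. Both entries tend to infinity. Hence
$$Z_\alpha(P_v)\le e^{bv-\alpha\lambda(bv,v)},$$
and the two sides have ratio $1+o(1)$, uniformly for $0<\alpha\le1$. By (2) and (5),
$$(1-\alpha)IL_\alpha(P_v)=(1+o(1))e^{\zeta_v}\qquad\text{at }\alpha=e^{-v}. \tag{6}$$

Our first construction defeats all admissible metrics.

**Proposition 3.2.** *Let $X$ exceed a suitable absolute constant. Let $d$ be a positive integer with $\gamma:=\frac1{22}\min\{X/d,\,XV/d^2\}\ge1$, and put $v_j=V/4+jV/(2d)$. There are programs $P_j,Q_j$ $(1\le j\le d)$ with at most $n$ outputs such that $P_i$ is a post-processing of $Q_j$ for $i\ne j$, and*
$$IL_{\alpha_j}(P_j)\ge\tfrac15e^\gamma\, IL_{\alpha_j}(Q_j),\qquad \alpha_j=e^{-v_j}.$$

*Proof.* Take $\varepsilon=1/4$ and $P_j=P_{v_j}$, with the $d$ blocks placed on disjoint sets of inputs. Since $d\le X$, their total probability is at most $Xe^{-X/4}=o(1)$. Let $Q_j$ consist of all blocks except the $j$th. It has at most $1+Xe^{X/2}\le n$ outputs, and merging outputs turns it into any $P_i$ with $i\ne j$.

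By (4), $b\,\omega(V/2d)\ge\gamma$. Applying (3) with $v=v_j$ and $x=1$ gives
$$Z_{\alpha_j}(Q_j)\le e^{\zeta_{v_j}}\sum_{i\ne j}e^{-\gamma|i-j|}\le4e^{\zeta_{v_j}-\gamma}.$$
Now compare with (6). ∎

Choose the largest $d$ for which $\gamma\ge\delta+2$, so that $e^\gamma/5>D$. Lemma 3.1 then gives, for an absolute constant $c_0>0$,
$$\dim^*(N,n,D)\ge c_0\min\left\{\frac L{1+\delta},\sqrt{\frac M{1+\delta}}\right\}. \tag{7}$$
If $X$ is below the required constant, or no such $d$ exists, (7) follows from $\dim^*\ge1$. This proves the lower bound in Theorem 2.2(b).

It also follows that the finite order hypothesis of [1] cannot be replaced by any growing bound on the number of outputs.

**Corollary 3.3.** *Let $2\le n(N)\le N$ tend to infinity. Fix $r\ge1$, and for each $N$ choose any $r$ admissible metrics. There are programs $C_1(N),C_2(N)$ with at most $n(N)$ outputs, and a fixed $\alpha\in(0,1)$, such that every chosen metric has $f(C_1(N))\le f(C_2(N))$ for every $N$, but*
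$$\limsup_{N\to\infty}\frac{IL_\alpha(C_1(N))}{IL_\alpha(C_2(N))}=\infty .$$

*Proof.* Use Proposition 3.2 with $X=\min\{L,K/e\}$, $V=1$ and $d=r+1$. Then $\gamma\to\infty$ and the orders $\alpha_j$ do not depend on $N$. For large $N$, let $C_1(N),C_2(N)$ be the pair $P_j,Q_j$ supplied by Lemma 3.1. Some index $j$ occurs infinitely often, and we take $\alpha=\alpha_j$. For small $N$, take the two programs equal. ∎

The sharp constant needs a tighter choice of the programs $Q$. Assume the hypothesis of Theorem 2.2(a). By (1), $b=(1-2\varepsilon)M/V^2\to\infty$. Put
$$\delta'=(1+\varepsilon)\delta,\qquad \eta=\sqrt{2(1+2\varepsilon)\delta/b}=o(1),\qquad h^-=\varepsilon h^+/2 .$$
For $v\in J$, define weights $\theta_v^\pm$ by $\theta_v^++\theta_v^-=1$ and $\theta_v^+h^++\theta_v^-h^-=bv$. Then
$$\theta_v^\pm\ge\varepsilon/2,\qquad |h^\pm-bv|\ge\varepsilon X/4,\qquad |\theta_v^+-\theta_{v'}^+|\le2|v-v'| .$$
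Let $Q_v$ have two blocks, of types
$$\Big(\big\lceil\theta_v^\pm e^{h^\pm-\delta'}\big\rceil,\ \big\lceil Ne^{-\lambda(h^\pm,v)}\big\rceil\Big).$$
For large $N$, this program has at most $3+e^{h^+}\le n$ outputs, and each nonzero output has probability at most $2e^{-\varepsilon K-h^-}\le e^{-\varepsilon K}$. By (2),
$$Z_\alpha(Q_v)\ge e^{x\zeta_v-\delta'}\sum_\pm\theta_v^\pm e^{h^\pm(1-x)}, \tag{8}$$
and the two sides have ratio $1+o(1)$, uniformly for $0<\alpha\le1$. The total probability of the blocks is $O(e^{-\varepsilon K})$.

**Lemma 3.4.** *There is $W=W(\varepsilon,D)$ such that, for large $N$ and all $v,v'\in J$:*

1. *$IL_\alpha(P_v)>D\cdot IL_\alpha(Q_v)$ at $\alpha=e^{-v}$.*
2. *$IL_\alpha(P_{v'})\le IL_\alpha(Q_v)$ for every $\alpha\in[0,\infty]$ with $|\alpha e^v-1|\ge W/X$.*
3. *If $|v-v'|\ge\eta$, then $IL_\alpha(P_{v'})\le IL_\alpha(Q_v)$ for every $\alpha\in[0,\infty]$.*

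*Proof.* Part 1 follows from (6) and the asymptotic equality in (8) at $x=1$, since $e^{\delta'}>D$.

For the other parts, (3) and (8) give, for $0<\alpha\le1$,
$$\frac{Z_\alpha(Q_v)}{Z_\alpha(P_{v'})}\ge e^{-\delta'+xb(e^z-1-z)}\sum_\pm\theta_v^\pm e^{(h^\pm-bv')(1-x)}. \tag{9}$$

*Part 2.* One of the two exponents in the sum is at least $\varepsilon X|1-x|/4$. So the ratio (9) is at least $\frac\varepsilon2e^{-\delta'}e^{\varepsilon X|1-x|/4}$. Choose $W$ so that this exceeds $1/(1-e^{-\varepsilon})$ when $|1-x|\ge W/X$. Then (5) proves the claim for $0<\alpha\le1-1/K$, and continuity gives $\alpha=0$.

At $\alpha=1$ we have $x-1\ge\varepsilon V$. The ratio is then at least $\frac\varepsilon2e^{-\delta'}e^{\varepsilon^2M/4}$, which exceeds $eK$ by (1). All nonzero probabilities are at least $1/N$, so $Z_{1-1/K}\le eZ_1$. Thus, for every $\alpha\ge1-1/K$,
$$IL_\alpha(P_{v'})\le IL_{1-1/K}(P_{v'})\le eKZ_1(P_{v'})\le Z_1(Q_v)\le IL_\infty(Q_v)\le IL_\alpha(Q_v).$$

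*Part 3.* By part 2 we may assume $x=1+o(1)$, so $\alpha\le e^{-\varepsilon}+o(1)$. Put $\rho=|z|/\eta\ge1$. By (4),
$$xb(e^z-1-z)\ge\rho\, xb\,\omega(\eta)=\rho\big((1+2\varepsilon)\delta-o(1)\big).$$
Jensen's inequality with the weights $\theta_{v'}^\pm$ shows that the sum in (9) is at least $e^{-\Delta}$, where
$$\Delta=\sum_\pm\theta_{v'}^\pm\ln\frac{\theta_{v'}^\pm}{\theta_v^\pm}\le\frac{(\theta_{v'}^+-\theta_v^+)^2}{\theta_v^+\theta_v^-}=O_\varepsilon(|z|)=\rho\cdot o(1).$$
Hence the ratio (9) is at least $e^{\varepsilon\delta-o(1)}$. The first factor in (5) is $1-o(1)$ for these $\alpha$, and the claim follows. ∎

**Lower bounds in Theorem 2.2(a) and (c).** Choose points of $J$ spaced $\eta$ apart. Parts 1 and 3, together with Lemma 3.1, give
$$\dim(N,n,D)\ge\frac{(1-2\varepsilon)V}{\eta}=\frac{(1-2\varepsilon)^{3/2}}{\sqrt{1+2\varepsilon}}\sqrt{\frac M{2\delta}} .$$
Letting $\varepsilon\to0$ proves the lower bound in (a).

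For (c), take $\varepsilon=1/4$. By parts 1 and 2, a $D$-complete family of Rényi entropies must contain, for each $v\in J$, an order with $|\alpha e^v-1|<W/X$. One order serves an interval of $v$ of length $O_D(1/X)$, and $J$ has length $V/2$. So $\Omega_D(XV)$ orders are needed. ∎

## 4 Quantifying Leakage with the Fewest Metrics

In this section $p$ and $q$ are the output distributions of $C_1$ and $C_2$. Every family below contains $IL_\infty$, and every new metric is set to $-\infty$ on constant programs. We may therefore assume that both programs are nonconstant.

We work with the Tsallis entropy
$$S_\alpha(p)=\frac{\sum_ip_i^\alpha-1}{1-\alpha}=\sum_ip_i\int_0^{\ln(1/p_i)}e^{(1-\alpha)y}\,dy . \tag{10}$$
For each finite $\alpha$, $H_\alpha$ is an increasing function of $S_\alpha$. For $\alpha\le1$ this function is concave and vanishes at $0$, so
$$S_\alpha(p)\le D\,S_\alpha(q)\ \Longrightarrow\ H_\alpha(p)\le D\,H_\alpha(q)\qquad(\alpha\le1). \tag{11}$$
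Put $\varphi_p(\alpha)=\ln S_\alpha(p)$ and $\psi_p(u)=u\,\varphi_p(1/u)$. By (11), to compare the programs at $\alpha=1/u\le1$ it suffices to prove $\psi_p(u)-\psi_q(u)\le\delta u$.

**Lemma 4.1.** *The functions $\varphi_p$ and $\psi_p$ are convex, and $-K\le\varphi_p'\le0$. For $u>1$,*
$$-\frac{4u}{u-1}\le\psi_p'(u)\le\min\{L,\ \varphi_p(1/u)+K/u\}.$$

*Proof.* By (10), $S_\alpha$ is the Laplace transform of a positive measure on $[0,K]$. This gives the claims about $\varphi_p$. The function $\psi_p$ is the perspective of $\varphi_p$, so it is convex.

With $\alpha=1/u$, we have $\psi_p'(u)=\varphi_p(\alpha)-\alpha\varphi_p'(\alpha)$. This is at most $\varphi_p(\alpha)+\alpha K$. By convexity it is also at most $\varphi_p(0)\le L$.

For the lower bound, let $p_1$ be the largest probability and put $\beta=(1+\alpha)/2$. Write $S_\alpha=\sum_ig_\alpha(p_i)$, where $g_\alpha(y)=(y^\alpha-y)/(1-\alpha)$. For $0<y\le1$,
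$$y^\alpha(1-y)\le g_\alpha(y)\le1-y,\qquad g_\beta(y)\le2y^{\beta-\alpha}g_\alpha(y),$$
and the first chain also holds with $\beta$ in place of $\alpha$. For $i\ge2$ we have $p_i\le1/2$. Hence $p_i^\alpha\le2S_\alpha$ for $i\ge2$, and
$$g_\beta(p_1)\le\sum_{i\ge2}p_i\le2\sum_{i\ge2}g_\beta(p_i).$$
It follows that
$$S_\beta\le3\sum_{i\ge2}g_\beta(p_i)\le6S_\alpha(2S_\alpha)^{(\beta-\alpha)/\alpha}=3(2S_\alpha)^{\beta/\alpha}.$$
Thus $\psi_p(1/\beta)\le\psi_p(u)+u\ln6$. Since $u-1/\beta\ge(u-1)/2$, convexity gives $\psi_p'(u)\ge-2u\ln6/(u-1)\geq -4u/(u-1)$. ∎

**Lemma 4.2.**

1. *Suppose $\beta\le1$ and $H_\beta(p)\le H_\beta(q)$. Then $H_\alpha(p)\le DH_\alpha(q)$ for all $\alpha\in[0,1]$ with $|\alpha-\beta|\le\delta/K$. If $\beta=1$, this also holds for $1\le\alpha\le1+\delta/K$.*
2. *For each $\sigma>0$ there is a set of $O_D(1+\ln(1+1/\sigma))$ orders, including $\infty$, such that $H_\beta(p)\le H_\beta(q)$ at these orders implies $H_\alpha(p)\le DH_\alpha(q)$ for all $\alpha\ge1+\sigma$.*

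*Proof.* The derivatives of $\varphi_p$ and $\varphi_q$ lie in $[-K,0]$, so $\varphi_p-\varphi_q$ is $K$-Lipschitz. With (11), this gives the first claim. For $1\le\alpha\le1+\delta/K$ we have $S_\alpha\le H_\alpha$, and so
$$H_\alpha(p)\le H_1(p)\le H_1(q)=S_1(q)\le DS_\alpha(q)\le DH_\alpha(q).$$

For part 2, note that $(1-1/\alpha)H_\alpha=-\ln\|p\|_\alpha$ is nondecreasing in $\alpha$. Take the orders $\beta_j$ with $1-1/\beta_j=\min\{1,D^j\sigma/(1+\sigma)\}$, $j\ge0$. If $\beta_j\le\alpha\le\beta_{j+1}$, then $H_\alpha(p)\le H_{\beta_j}(p)\le H_{\beta_j}(q)\le DH_\alpha(q)$. ∎

A grid of mesh $\delta/K$ on $[0,1]$, together with part 2 for $\sigma=\delta/K$, proves the upper bound in Theorem 2.2(c).

We now define the new metrics. Assume the hypothesis of Theorem 2.2(a), and put
$$R=K/\delta,\qquad I=[1+1/R,\ R],\qquad Y=\ln R=o(\sqrt M).$$
Let $\operatorname{li}$ be the logarithmic integral, so that $\operatorname{li}'(u)=1/\ln u$. For $c\ge0$, define
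$$\boxed{\ \Lambda_c(p)=\min_{u\in I}\big\{\,u\ln S_{1/u}(p)-c^2\operatorname{li}(u)\,\big\}.\ }$$
This is nondecreasing in each Rényi entropy, so it is conflict-free. An interior minimizer satisfies $\psi_p'(u)\ln u=c^2$. Thus the order that $\Lambda_c$ examines depends on the program, which is how one metric replaces many fixed orders.

**Lemma 4.3.** *Let $u_0\in I$, $h=\psi_p'(u_0)>0$ and $c_*=\sqrt{h\ln u_0}$. If $\Lambda_c(p)\le\Lambda_c(q)$, then*
$$\psi_p(u_0)-\psi_q(u_0)\le2\kappa\,(c-c_*)^2u_0 ,$$
*where $\kappa=1$ if $c\le c_*$, and $\kappa=(c/c_*)\exp\big(Y(c^2/c_*^2-1)\big)$ otherwise.*

*Proof.* Bound $\psi_p$ below by its tangent at $u_0$, and bound $\Lambda_c(q)$ above by evaluating at $u_0$. This gives
$$\psi_p(u_0)-\psi_q(u_0)\le\sup_{u>1}\int_{u_0}^u\Big(\frac{c^2}{\ln y}-h\Big)dy=\int_{v_0}^{v_1}\Big(\frac{c^2}v-h\Big)e^v\,dv ,$$
where $v_0=\ln u_0$ and $v_1=c^2/h$. The substitution $v=r^2/h$ turns the last integral into
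$$2\int_{c_*}^c(c-r)\,\frac{c+r}{r}\,e^{r^2/h}\,dr .$$
If $c\le c_*$, then $(c+r)/r\le2$ and $e^{r^2/h}\le u_0$ on the range of integration. If $c>c_*$, then $(c+r)/r\le2c/c_*$ and $e^{r^2/h}\le u_0e^{v_1-v_0}$, with $v_1-v_0\le Y(c^2/c_*^2-1)$. Integrating $|c-r|$ gives the bound in both cases. ∎

Fix $\varepsilon\in(0,1/2)$, and put $\Phi=\varepsilon M/Y$ and $\tau=(1-1/D)/2$.

**Algorithm 4.4.** Evaluate the following metrics on $C_1$ and $C_2$.

- $IL_0$, $IL_1$, and the orders of Lemma 4.2(2) with $\sigma=1/R$.
- $IL_{1/u_j}$ for each $u_j=1+(1+\delta/4)^j/R$ in $I$, $j\ge0$.
- $\Lambda_c$ for $c\in G_1\cup G_2\cup G_3$, where
  - $G_1$ consists of the multiples of $\sqrt{\delta/2}$ in $[0,\varepsilon\sqrt M]$;
  - $G_2$ consists of the multiples of $(1-\varepsilon)\sqrt{2\delta}$ in $[0,\sqrt{(1+\varepsilon)M}+\sqrt{2\delta}]$;
  - $G_3$ consists of the multiples of $\sqrt{\tau\Phi/2}$ in $[0,\sqrt{LY}]$.

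If no metric is larger on $C_1$, report that $IL_\alpha(C_1)\le D\cdot IL_\alpha(C_2)$ for all $\alpha$. Otherwise, report that $C_1$ leaks strictly more than $C_2$ at some order.

**Proposition 4.5.** *Under the hypothesis of Theorem 2.2(a), Algorithm 4.4 is correct for large $N$. It uses $(1+O(\varepsilon))\sqrt{M/(2\delta)}+O_{D,\varepsilon}(\ln K)$ metrics.*

*Proof.* There are $O_D(\ln K)$ Rényi orders in the list. Since $L\le eM$, we have $|G_3|=O_{D,\varepsilon}(Y)$. The sets $G_1$ and $G_2$ give the main term.

The second report is correct because all the metrics are conflict-free. Now suppose no metric is larger on $C_1$. Lemma 4.2 handles every order except $\alpha=1/u_0$ with $u_0\in I$. For such an order, put $h=\psi_p'(u_0)$ and $v_0=\ln u_0$.

*Case 1: $h\le0$.* Take the largest $u_j\le u_0$, so that $u_0-u_j\le\frac\delta4(u_j-1)$. Convexity and Lemma 4.1 give
$$\psi_p(u_0)\le\psi_p(u_j)\le\psi_q(u_j)\le\psi_q(u_0)+\frac{4u_j}{u_j-1}(u_0-u_j)\le\psi_q(u_0)+\delta u_0 .$$

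*Case 2: $h>0$ and $\varphi_p(\alpha)\le\Phi$.* By Lemma 4.1, $h'=h-\Phi$ is at most $\min\{L,Ke^{-v_0}\}$. If $h'>0$, then $h'v_0\le h'\ln(K/h')\le M$. Hence, whatever the sign of $h'$,
$$c_*^2=hv_0\le M+\Phi Y=(1+\varepsilon)M .$$
If $c_*\le\varepsilon\sqrt M$, apply Lemma 4.3 with the largest $c\in G_1$ not exceeding $c_*$. It gives $\psi_p(u_0)-\psi_q(u_0)\le\delta u_0$.

Otherwise take the nearest $c\in G_2$, so that $|c-c_*|\le(1-\varepsilon)\sqrt{\delta/2}$. Then $\kappa=1+o(1)$, because $Y=o(\sqrt M)$. Lemma 4.3 gives the bound $\kappa(1-\varepsilon)^2\delta u_0\le\delta u_0$.

*Case 3: $h>0$ and $\varphi_p(\alpha)>\Phi$.* Here $c_*\le\sqrt{LY}$. Lemma 4.3, with the largest $c\in G_3$ not exceeding $c_*$, gives $S_\alpha(q)\ge e^{-\tau\Phi}S_\alpha(p)$. Put $s=1-\alpha\ge1/(R+1)$. Since $Y=o(\Phi)$,
$$sH_\alpha(p)=\ln(1+sS_\alpha(p))\ge\Phi+\ln s\ge\Phi/2 .$$
Therefore
$$sH_\alpha(q)\ge sH_\alpha(p)-\tau\Phi\ge(1-2\tau)\,sH_\alpha(p)=sH_\alpha(p)/D .\qquad∎$$

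By (1), letting $\varepsilon\to0$ completes the proof of Theorem 2.2(a). For programs with few outputs, we need a bound that does not depend on $N$.

**Proposition 4.6.** *For all $2\le n\le N$, $\dim(N,n,D)=O_D(L)$.*

*Proof.* Put $\varepsilon=\min\{\delta/5,1/8\}$ and $\sigma=\varepsilon/L<1/4$. Lemma 4.2(2) handles the orders $\alpha\ge1+\sigma$ with $O_D(L)$ metrics, one of which is $IL_\infty$.

For $0<\alpha\le1-\sigma$, use the conflict-free metrics
$$f_a(p)=\inf_{u\ge1/(1-\sigma)}\{\psi_p(u)-au\},$$
where $a$ runs over the $O_D(L)$ multiples of $\delta$ in $[-4/\sigma-\delta,\,L]$. Let $u_0=1/\alpha$ and $h=\psi_p'(u_0)$. By Lemma 4.1, some such $a$ has $a\le h\le a+\delta$. The tangent at $u_0$ gives
$$\psi_p(u_0)-hu_0\le f_a(p)\le f_a(q)\le\psi_q(u_0)-au_0 ,$$
so $\psi_p(u_0)-\psi_q(u_0)\le\delta u_0$. The order $0$ follows by continuity.

For $|\alpha-1|\le\sigma$, add the $O(1/\varepsilon)$ orders on a grid of mesh $\varepsilon\sigma/4$ in $[1-\sigma,1+\sigma]$, starting at $1-\sigma$. Put $t=1-\max_ip_i$ and $T=\ln(1/t)$. The comparison of $IL_\infty$ gives $\max_iq_i\le1-t$. We claim that $S_\alpha(p)\le e^{4\varepsilon}S_\alpha(q)$.

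*Suppose $T\ge1/\sigma$.* Let $\tilde p$ be $p$ conditioned on avoiding one most likely output. Then
$$S_\alpha(p)=S_\alpha(1-t,t)+t^\alpha S_\alpha(\tilde p).$$
We have $S_\alpha(\tilde p)\le(n^\sigma-1)/\sigma\le2L$. By (10),
$$S_\alpha(1-t,t)\ge t^\alpha\int_0^Te^{-(1-\alpha)y}\,dy\ge\frac{t^\alpha}{2\sigma}.$$
Since $t\le1/2$, the distribution $(1-t,t)$ majorizes $q$. Hence $S_\alpha(p)\le(1+4\varepsilon)S_\alpha(1-t,t)\le(1+4\varepsilon)S_\alpha(q)$.

*Suppose $T<1/\sigma$.* Let $\beta$ be the largest grid point not exceeding $\alpha$. Then $S_\beta(q)\ge S_2(q)\ge t$. By convexity,
$$-\varphi_q'(\beta)\le\frac{\varphi_q(0)-\varphi_q(\beta)}\beta\le2(L+T)\le\frac4\sigma .$$
Hence $S_\alpha(p)\le S_\beta(p)\le S_\beta(q)\le e^\varepsilon S_\alpha(q)$. This proves the claim.

For $\alpha\le1$, apply (11). For $1<\alpha\le1+\sigma$, we have $(\alpha-1)H_\alpha\le\varepsilon$, and so $S_\alpha\le H_\alpha\le e^\varepsilon S_\alpha$. Thus $H_\alpha(p)\le e^{5\varepsilon}H_\alpha(q)\le DH_\alpha(q)$. ∎

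**Upper bound in Theorem 2.2(b).** By part (a), there are $R_0$ and $N_0$, depending on $D$, such that $\dim\le\sqrt{M/\delta}$ whenever $N\ge N_0$ and $L\ge R_0\ln K$.

If $L<R_0\ln K$ and $N$ is large, then $X=L$ and $V\ge\frac12\ln K$. So $L^2\le2R_0M$, and Proposition 4.6 gives $\dim=O_D(\sqrt M)$. The finitely many remaining pairs $(N,n)$ affect only the constant. Together with Proposition 4.6, this proves $\dim=O_D(\min\{L,\sqrt M\})$. ∎

## 5 Results for Sample Classes of Programs

The table evaluates Theorem 2.2 for a $k$-bit secret, with $D>1$ and $\rho$ fixed and $k\to\infty$.

| Bound $n$ on the number of outputs | Conflict-free metrics needed |
|---|---|
| constant | $\Theta(1)$ |
| $n\le k^{O(1)}$ | $\Theta(\log n)$ |
| $2^{k^\rho}$, $0<\rho<1$ | $\sim\sqrt{(1-\rho)k^\rho\ln k/(2\log_2D)}$ |
| $2^{\rho k}$, $0<\rho\le1/e$ | $\sim\sqrt{\rho\ln(1/\rho)\,k/(2\log_2D)}$ |
| $2^{k/e}\le n\le2^k$ | $\sim\sqrt{k/(2e\log_2D)}$ |

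The first row is the finite order setting of [1]. There one metric suffices if the tolerance may depend on $n$ and $\alpha$. Our bound shows that a bounded number suffices for any prescribed tolerance, uniformly in $\alpha$.

The last two rows show a threshold. Once the output may carry a $1/e$ fraction of the bits of the secret, allowing more outputs no longer changes the leading term.

## 6 Summary

For deterministic programs with a uniform secret and a fixed multiplicative tolerance, we have determined how many metrics a conflict-free comparison requires. The number stays bounded exactly when the number of outputs does. For unrestricted $k$-bit programs it is asymptotic to $\sqrt{k/(2e\log_2D)}$, while fixed Rényi orders require $\Theta(k)$.

As in [1], the comparison is by ratios, and the programs in our lower bounds have very small leakage at the orders where they conflict. We have not determined the leading constant for $\dim^*$, or for $\dim$ when $n$ is polynomial in $k$.
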